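\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{cite,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
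\newcommand{\zero}{\mathbf{0}}
\newcommand{\bphi}{\bm{\varphi}}\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bom}{\bm{\omega}}\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\diam}{diam}
\begin{document}

\title{Monotone Anderson acceleration for minimal solutions:\\
global convergence analysis up to the singular case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-point problems whose Jacobian is entrywise nonnegative and nondecreasing.
The minimal solution is wanted, and it may be singular. Ordinary Anderson acceleration of any
depth can return another solution. We replace its least-squares problem by a linear program,
which is a ratio test at depth one, and insert fixed-point steps by an automatic rule.
From every strict subsolution below the minimal solution, the resulting derivative-free method
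increases to that solution. If the Jacobian there is primitive, the residuals at the
extrapolation steps converge R-linearly in the number of function evaluations, even in the
singular case. Under a two-sided rank-one bound on a power of the Jacobian we obtain an explicit
global estimate. It involves no dimension, contraction factor, H\"older constant or bound on the
mixing coefficients. Its cost per digit is asymptotically optimal, up to a doubly logarithmic
factor, among methods that move in the span of their residuals.
Two applications are given. For the Gauss--Seidel form of the transport Riccati equation with
Gauss--Legendre quadrature, the error decays geometrically, uniformly in the size and in both
physical parameters, the critical pair included. For a convection-diffusion-reaction equation
with a positive source, under a mesh P\'eclet condition, it decays geometrically, uniformly in
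the mesh and in all reaction coefficients for which a nonnegative solution exists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about accelerating the fixed-point iteration
\begin{equation}\label{it:picard}
  \bx_{k+1}=\bg(\bx_k),\quad k=0,1,2,\ldots,
\end{equation}
for a nonlinear system
\begin{equation}\label{eq:f}
  \ff(\bx)=\bg(\bx)-\bx=\zero
\end{equation}
in $\RS^n$, when the entries of $\bg'(\bx)$ are nonnegative and nondecreasing in $\bx$.
This class contains the polynomial systems with nonnegative coefficients that describe branching
processes and recursive Markov chains \cite{EtessamiY,EsparzaKL,Poloni}, the nonsymmetric
algebraic Riccati equation (NARE) of transport theory \cite{JuangL,Lu}, and monotone
discretizations of elliptic equations with convex increasing reaction terms.
The solution of interest is the minimal one, $\bx^*$. Typically a second solution merges with it
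at a critical value of a parameter. The spectral radius of $\bg'(\bx^*)$ then reaches one,
$\ff'(\bx^*)$ becomes singular, and \eqref{it:picard} loses its linear rate.

Anderson acceleration \cite{Anderson,WalkerN} with depth $m$ starts from $\bx_1=\bg(\bx_0)$ and sets
\begin{equation}\label{it:AA}
  \bx_{k+1}=\bg(\bx_k)+\sum_{i=\max\{1,k-m+1\}}^{k}\gamma_i\big[\bg(\bx_i)-\bg(\bx_{i-1})\big],
\end{equation}
where the $\gamma_i$ minimize the Euclidean norm of
$\ff(\bx_k)+\sum_i\gamma_i[\ff(\bx_i)-\ff(\bx_{i-1})]$.
Local convergence for smooth contractions, assuming bounded coefficients, was proved by Toth and
Kelley \cite{TothK} and by Chen and Kelley \cite{ChenK}. One-step estimates in terms of the
optimization gain are given in \cite{EvansPRX,PollockR}.
Quartz, Liu and De Sterck \cite{QuartzLS} recently showed that depth one converges globally for
Lipschitz constants below $(3+2\sqrt5)/11$, that this threshold is sharp, and that larger depths
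can diverge however small the constant is. Safeguarded variants converge globally for contractive
or nonexpansive maps \cite{ZhangOB,BianL}. At singular solutions, Dallas and Pollock
\cite{DallasP} developed a local theory for the safeguarded acceleration of Newton's method.

Our starting point is the work of Ling, Xiong and Liang \cite{LingXL}. They prove local R-linear
convergence of \eqref{it:AA} for contractions with H\"older continuous Jacobians and bounded
coefficients, and they consider the transport NARE and a convection-diffusion-reaction equation.
Their most striking observation lies outside that theory, as they point out.
Started at zero on the NARE, Anderson acceleration needs a number of steps that hardly grows with
the size of the problem or with its closeness to the singular case. In one test depth one takes
$106$ steps and \eqref{it:picard} takes $304534$.

This raises two questions. Can an acceleration that only evaluates $\bg$ be guaranteed to find
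the minimal solution from a distant starting point? Can it do so at a linear rate that survives
both mesh refinement and the passage to the singular case?
For \eqref{it:AA} the first guarantee fails in the class considered here
(Proposition \ref{prop:wrong}). We obtain both for Algorithm \ref{alg:MAA}, the second under a
mixing condition. Inequalities between vectors or matrices are entrywise, $\be$ is the vector of
ones, and
\begin{equation}\label{eq:norm}
  \|\bh\|:=\max_{1\le i\le n}\frac{|h_i|}{f_i(\bx_0)}.
\end{equation}

\begin{algorithm}[ht]
\caption{Monotone Anderson acceleration for solving \eqref{eq:f}}
\label{alg:MAA}
Fix a depth $m\ge1$ and a number $\beta\in(1,2)$, for example $\beta=3/2$.
Choose $\bx_0$ with $\ff(\bx_0)>\zero$. Set $\by_0=\bx_0$, $\br_0=\ff(\bx_0)$, $\Pi_0=1$, $k_0=0$,
$j=1$ and $\bx_1=\bg(\bx_0)$. For $k=1,2,\ldots$, do:
\begin{itemize}[leftmargin=4.2em,itemsep=0.1em,topsep=0.2em]
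\item[Step 1.] Evaluate $\bg(\bx_k)$ and $\ff_k=\bg(\bx_k)-\bx_k$. Stop if $\ff_k=\zero$.
\item[Step 2.] Compute $\mu=\min_i(\ff_k)_i/(\br_{j-1})_i$.
\item[Step 3.] If $\|\ff_k\|>2^{k-k_{j-1}}\beta\mu\,\Pi_{j-1}$, set $\bx_{k+1}=\bg(\bx_k)$ and
go to the next $k$.
\item[Step 4.] Set $k_j=k$, $\by_j=\bx_k$, $\br_j=\ff_k$, $\mu_j=\mu$ and
$\Pi_j=\beta\mu_j\Pi_{j-1}$. With sums over $\max\{1,j-m+1\}\le i\le j$, solve
\begin{equation}\label{optim:LP}
  \max_{\gamma_i\ge0}\ \sum_i\gamma_i\,\be^\top(\by_i-\by_{i-1})
  \quad\text{s.t.}\quad \br_j+\sum_i\gamma_i(\br_i-\br_{i-1})\ge\zero .
\end{equation}
\item[Step 5.] Set $\bx_{k+1}=\bg(\by_j)+\sum_i\gamma_i[\bg(\by_i)-\bg(\by_{i-1})]$ and increase
$j$ by one.
\end{itemize}
\end{algorithm}

Every iteration uses one evaluation of $\bg$. For $m=1$ the solution of \eqref{optim:LP} is
$\gamma_j=\mu_j/(1-\mu_j)$, so the additional work and storage are $O(n)$.
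The algorithm is given no information about the constants of the problem.
Our results, all for the class above and for $\bx_0\le\bx^*$, are the following.
\begin{itemize}[itemsep=0.1em]
\item The iterates increase to $\bx^*$ and never lag behind \eqref{it:picard}
(Theorem \ref{th:global}).
\item Suppose that the $\ell$th power of the Jacobian stays within a factor $\Gamma$ of a positive
rank-one matrix. Then the residual at the $j$th extrapolation is $O((\beta/2)^j)$, and
extrapolations are at most $T$ evaluations apart. The number $T$ is explicit in $\ell$, $\Gamma$,
$\beta$ and the shape of the initial residual (Theorem \ref{th:rate}).
\item If $\bg'(\bx^*)$ is only assumed primitive, the same holds eventually, with $T$ determined by
the mixing time of this matrix and the initial residual (Theorem \ref{th:primitive}).
For polynomial systems the error then converges R-linearly too (Corollary \ref{cor:poly}).
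\item With the other constants fixed, the cost of a residual $\varepsilon$ is
$O(\ell\log(1/\varepsilon))$ as $\varepsilon\to0$. In the worst case, no method that moves in the
span of its residuals improves on this by more than a factor $O(\log\log(1/\varepsilon))$
(Proposition \ref{prop:lower}).
\item For the two equations of \cite{LingXL}, the first in Gauss--Seidel form and the second with
a positive source, the error bounds are uniform in the discretization and up to the critical
parameter (Theorems \ref{th:NARE} and \ref{th:CDR}).
\end{itemize}

The closest earlier guarantees that we know concern Newton's method. For Riccati equations and
polynomial systems of this kind it converges monotonically, and linearly in the singular case
\cite{GuoLaub,EtessamiY,EsparzaKL}. It solves a new $n\times n$ linear system at each step, as do
the classical monotone secant methods \cite{SchmidtL}. The Perron iteration of Meini and Poloni
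\cite{MeiniP} is designed for nearly critical quadratic equations with a known second solution.

Several ingredients of our method have precedents. Extrapolation by extreme components or ratios
of successive differences goes back to dynamic programming \cite{MacQueen,Porteus}.
Gemignani and Meini \cite{GemignaniM} choose relaxation parameters that preserve monotonicity.
Fixed-point steps alternate with Anderson steps in the periodic Pulay method \cite{BanerjeeSP}.
Lemma \ref{lem:product} is a secant version of a product argument used by Radzik \cite{Radzik}
for the scalar Newton method. The main new step is Lemma \ref{lem:telescope}, in which the
monotonicity of the Jacobian takes the place of a modulus of continuity.

Section \ref{sec:prelim} collects the assumptions and some facts on positive matrices.
The convergence theorems are proved in Section \ref{sec:conv} and applied in
Section \ref{sec:app}. Section \ref{sec:concl} concludes.

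\section{Preliminaries}
\label{sec:prelim}

We write $[\bx,\by]$ for the set of $\bz$ with $\bx\le\bz\le\by$. A strict inequality is strict in
every entry. Powers and reciprocals of vectors are entrywise, $\circ$ is the entrywise product,
$\bg^k$ is the $k$-fold composition of $\bg$, and $\rho(A)$ is the spectral radius of $A$.
A nonnegative matrix is primitive if one of its powers is positive. Arithmetic is exact.

\begin{definition}
Condition (A) holds if $\bx_0\le\bx^*$, the map $\bg$ is continuously differentiable on
$[\bx_0,\bx^*]$, the point $\bx^*$ is its only fixed point in that set, $\ff(\bx_0)>\zero$, and
\[
  0\le\bg'(\bx)\le\bg'(\by)\quad\text{whenever}\quad\bx_0\le\bx\le\by\le\bx^*.
\]
A point $\bx\in[\bx_0,\bx^*]$ with $\ff(\bx)\ge\zero$ is a subsolution. We put
$M:=\bg'(\bx^*)$ and $R:=\|\bx^*-\bx_0\|$.
\end{definition}

\begin{definition}
Condition (P) holds with an integer $\ell\ge1$ and a number $\Gamma>1$ if there are positive
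vectors $\bphi$ and $\bchi$ such that
\[
  \bphi\bchi^\top\le\bg'(\bx_0)^\ell\quad\text{and}\quad M^\ell\le\Gamma\,\bphi\bchi^\top .
\]
\end{definition}

\begin{definition}
Condition (E) holds with $\sigma>0$ and $C_\sigma\ge1$ if
$\|\bx^*-\bx\|^{1+\sigma}\le C_\sigma\|\ff(\bx)\|$ for every subsolution $\bx$.
\end{definition}

Condition (P) is a mixing condition and is compatible with $\rho(M)=1$.
Condition (E) serves only to pass from residuals to errors. The value $\sigma=1$ corresponds to
a double root.

Assume (A). For $\bx\le\by$ in $[\bx_0,\bx^*]$, the matrix
$A(\bx,\by):=\int_0^1\bg'(\bx+t(\by-\bx))\dif t$ satisfies
\begin{equation}\label{eq:secant}
  \bg(\by)-\bg(\bx)=A(\bx,\by)(\by-\bx),\qquad
  0\le\bg'(\bx)\le A(\bx,\by)\le\bg'(\by).
\end{equation}
In particular $\bg$ preserves order. If $\bx$ is a subsolution, then $\bx\le\bg(\bx)\le\bx^*$ and
\begin{equation}\label{eq:residual}
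  \ff(\bg(\bx))=A(\bx,\bg(\bx))\,\ff(\bx),
\end{equation}
so $\bg(\bx)$ is again a subsolution.

\begin{lemma}\label{lem:rho}
Under \textup{(A)}, the sequence $\bg^k(\bx_0)$ increases to $\bx^*$.
If $M$ is primitive, then $\rho(M)\le1$.
\end{lemma}

\begin{proof}
The sequence is nondecreasing and bounded by $\bx^*$. Its limit is a fixed point, hence $\bx^*$.
Let $\bphi_*>\zero$ be a Perron vector of $M$ and suppose that $\rho(M)>1$.
Since $\bx^*\ge\bg(\bx_0)>\bx_0$, the point $\bz=\bx^*-t\bphi_*$ lies in $[\bx_0,\bx^*]$ for small
$t>0$, and $\bg(\bz)=\bx^*-t\rho(M)\bphi_*+o(t)\le\bz$.
Then $\bg^k(\bx_0)\le\bz$ for all $k$, a contradiction.
\end{proof}

Hilbert's projective distance between positive vectors is
\[
  d_H(\bx,\by):=\log\frac{\max_i x_i/y_i}{\min_i x_i/y_i}.
\]
It satisfies the triangle inequality, and $d_H(\bx,\by)\le\log C$ means that
$\alpha\by\le\bx\le C\alpha\by$ for some $\alpha>0$. For a positive matrix $Q$, let $\diam Q$ be
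the supremum of $d_H(Q\bh,Q\bh')$ over all nonzero $\bh,\bh'\ge\zero$.

\begin{lemma}[Birkhoff \cite{Birkhoff}]\label{lem:birkhoff}
If $Q>0$ and $\bx,\by>\zero$, then
$d_H(Q\bx,Q\by)\le\tanh(\tfrac14\diam Q)\,d_H(\bx,\by)$.
\end{lemma}

\section{Convergence results}
\label{sec:conv}

We call $\by_j$ the $j$th checkpoint. The indices $k$ with $k_{j-1}<k\le k_j$ form the $j$th
cycle, whose length is $s_j:=k_j-k_{j-1}$. We put $s_0:=0$. If the algorithm stops, it does so
at $\bx^*$. We then set all later iterates equal to $\bx^*$, and statements about checkpoints
refer to those that were generated. By Step 3 and $\|\br_0\|=1$,
\begin{equation}\label{eq:E}
  E_j:=\frac{\|\br_j\|}{\Pi_j}\le2^{s_j},\quad j\ge0.
\end{equation}

\subsection{Global convergence}

\begin{theorem}\label{th:global}
Assume \textup{(A)}. For every depth $m$, Algorithm \ref{alg:MAA} is well defined, all its
iterates are subsolutions, and
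\[
  \bg^k(\bx_0)\le\bx_k\le\bg(\bx_k)\le\bx_{k+1}\le\bx^*,\quad k\ge0.
\]
In particular, $\bx_k$ increases to $\bx^*$.
\end{theorem}

\begin{proof}
We show by induction that each $\bx_{k+1}$ is a subsolution with $\bx_{k+1}\ge\bg(\bx_k)$, and
that all $\br_j$ and $\Pi_j$ are positive. For a fixed-point step this follows from
\eqref{eq:residual}. Suppose that Step 4 is reached. Since $\ff_k\ne\zero$, the test in Step 3
forces $\mu_j>0$, so $\br_j>\zero$ and $\Pi_j>0$.
Take any feasible point of \eqref{optim:LP} and put
\[
  \bd=\sum_i\gamma_i(\by_i-\by_{i-1}),\qquad
  \bb=\sum_i\gamma_i[\bg(\by_i)-\bg(\by_{i-1})],\qquad
  \bar\br=\br_j+\bb-\bd .
\]
These three vectors are nonnegative, the last one by feasibility.
By \eqref{eq:secant}, $\bb\le\bg'(\by_j)\bd$.
Let $t$ be the largest number in $[0,1]$ with $\by_j+t\bd\le\bx^*$.
Using \eqref{eq:secant} again,
\begin{equation}\label{ineq:segment}
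  \bx^*\ge\bg(\by_j+t\bd)\ge\bg(\by_j)+t\bb=\by_j+t\bd+(1-t)\br_j+t\bar\br .
\end{equation}
If $t<1$, this gives $\by_j+t\bd<\bx^*$, contrary to the choice of $t$. Hence $t=1$, that is,
\begin{equation}\label{ineq:d}
  \bd\le\bx^*-\by_j .
\end{equation}
Because $\by_i-\by_{i-1}\ge\br_{i-1}>\zero$, the feasible set is compact. It contains the origin,
so \eqref{optim:LP} has a solution. For that solution $\bx_{k+1}=\bg(\by_j)+\bb\ge\bg(\bx_k)$,
and \eqref{ineq:segment} with $t=1$ yields
\begin{equation}\label{ineq:sandwich}
  \by_j+\bd\le\bx_{k+1}\le\bg(\by_j+\bd)\le\bx^* .
\end{equation}
Thus $\bg(\bx_{k+1})\ge\bg(\by_j+\bd)\ge\bx_{k+1}$, which completes the induction.
Since $\bg$ preserves order, $\bx_k\ge\bg^k(\bx_0)$, and Lemma \ref{lem:rho} gives the convergence.
\end{proof}

The least-squares choice of coefficients has no such property.

\begin{proposition}\label{prop:wrong}
There is a quadratic map of $\RS^2$ with nonnegative coefficients, satisfying \textup{(A)} with
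$\bx_0=\zero$ and having $M>0$, for which \eqref{it:AA} with any depth $m\ge1$ reaches a fixed
point $\bx_2>\bx^*$.
\end{proposition}

\begin{proof}
Let $\bg(\bx)=\ba+\vartheta(\bx)\bb$, where
\[
  \ba=(90,5)^\top,\qquad\bb=(88,1)^\top,\qquad
  \vartheta(\bx)=\frac{x_1}{160}+\frac{7x_2^2}{400}.
\]
We have $\vartheta(\ba+t\bb)-t=\frac7{400}(t-\frac{40}7)(t-10)$. Hence the fixed points are
$\bx^*=\ba+\frac{40}7\bb$ and $\ba+10\bb$, and (A) and $M>0$ are clear.
Moreover $\bx_1=\ba$, $\ff(\bx_0)=\ba$ and $\ff(\bx_1)=\bb$.
The least-squares coefficient is $\gamma_1=\bb^\top(\ba-\bb)/\|\ba-\bb\|_2^2=180/20=9$.
Therefore $\bx_2=\ba+10\bb$.
\end{proof}

\subsection{Convergence rate}

We first show that the residual decays geometrically in the number of cycles, provided that the
cycles have bounded length.

\begin{lemma}\label{lem:product}
Under \textup{(A)}, every checkpoint satisfies
\begin{equation}\label{ineq:res}
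  \|\br_j\|\le2^{s_j}\sqrt R\,(\beta/2)^j .
\end{equation}
If \textup{(E)} also holds and $q\in(0,1)$ is the root of
\begin{equation}\label{eq:q}
  q^\sigma(1+q)=\beta,
\end{equation}
then
\begin{equation}\label{ineq:err}
  \|\bx^*-\by_j\|\le(2^{s_j}C_\sigma)^{1/\sigma}q^j .
\end{equation}
\end{lemma}

\begin{proof}
The choice $\gamma_j=t\ge0$, with all other coefficients zero, is feasible in \eqref{optim:LP}
exactly when $t/(1+t)\le\mu_j$. The feasible set is bounded, so $\mu_j<1$, and
$t_j:=\mu_j/(1-\mu_j)$ is feasible. Let $\bd_j$ be the vector $\bd$ of the proof of
Theorem \ref{th:global} for the computed solution. Optimality and \eqref{ineq:sandwich} give
\[
  \be^\top\bd_j\ge t_j\,\be^\top(\by_j-\by_{j-1}),\qquad
  \by_j-\by_{j-1}\ge\bd_{j-1},
\]
where $\bd_0:=\br_0$. Hence $\be^\top\bd_j\ge t_1\cdots t_j\,\be^\top\br_0$.
Put $\varepsilon_j:=\|\bx^*-\by_j\|$. By \eqref{ineq:d}, $\bd_j\le\varepsilon_j\br_0$, and so
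\begin{equation}\label{ineq:prodt}
  t_1\cdots t_j\le\varepsilon_j\le R .
\end{equation}
For $t,\xi>0$, the weighted arithmetic-geometric mean inequality gives
$1+t\ge(1+\xi)(t/\xi)^{\xi/(1+\xi)}$. It follows that
\[
  \mu_i=\frac{t_i}{1+t_i}\le\frac{\xi}{1+\xi}\Big(\frac{t_i}{\xi}\Big)^{1/(1+\xi)} .
\]
Multiplying these inequalities and using \eqref{eq:E} and \eqref{ineq:prodt}, we obtain
\[
  \|\br_j\|\le2^{s_j}\Big(\frac{\beta\xi}{1+\xi}\Big)^j
  \Big(\frac{\varepsilon_j}{\xi^j}\Big)^{1/(1+\xi)} .
\]
The choice $\xi=1$ gives \eqref{ineq:res}.
For $\xi=q$ we have $\beta\xi/(1+\xi)=q^{1+\sigma}$. By (E), the number $z=\varepsilon_j/q^j$
then satisfies $z^{1+\sigma}\le2^{s_j}C_\sigma z^{1/(1+q)}$.
Thus either $z\le1$ or $z^\sigma\le2^{s_j}C_\sigma$, which proves \eqref{ineq:err}.
\end{proof}

It remains to bound the lengths of the cycles. A single component determines $\mu_j$, so this
ratio can be much smaller than the actual reduction of the residual. The next lemma shows that
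these losses do not accumulate in $E_j$ over consecutive long cycles.
Let $\mathcal Q(\bx,L)$ denote the set of products of $L$ matrices, each lying between
$\bg'(\bx)$ and $M$.

\begin{lemma}\label{lem:telescope}
Assume \textup{(A)}. Let $l\ge0$, $L\ge1$ and $1\le\beta'\le\beta$.
Suppose that all $Q,Q'\in\mathcal Q(\by_l,L)$ are positive and satisfy
\begin{equation}\label{cond:Q}
  \diam Q\le\log\beta',\qquad Q'\le C_1Q,\qquad
  d_H(Q\bh,\br_0)\le\log C_2\quad\text{for all nonzero }\bh\ge\zero .
\end{equation}
Let $j>l$, and suppose that $s_i>L$ for $l<i<j$. If $k$ belongs to cycle $j$,
$k-k_{j-1}>L$ and $\ff_k\ne\zero$, then the number $\mu$ of Step 2 satisfies
\begin{equation}\label{ineq:telescope}
  \|\ff_k\|\le C_1C_2(\beta'/\beta)^{j-l}E_l\cdot\beta\mu\,\Pi_{j-1}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof we define $\br_j$, $\mu_j$, $\Pi_j$ and $E_j$ as if $\bx_k$ were the $j$th checkpoint.
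For $l<i\le j$, the last $L$ steps before the $i$th checkpoint are fixed-point steps.
By \eqref{eq:residual}, $\br_i=Q_i\bh_i$, where $\bh_i\ge\zero$ is nonzero and
$Q_i\in\mathcal Q(\by_l,L)$ is the product of the corresponding matrices $A(\cdot,\cdot)$.
In particular $\br_i>\zero$ and $\mu_i>0$.
The iterates are nondecreasing, so \eqref{eq:secant} gives
\begin{equation}\label{ineq:Qmono}
  Q_{i-1}\le\bg'(\by_{i-1})^L\le Q_i,\quad l+2\le i\le j .
\end{equation}
By the first condition in \eqref{cond:Q}, there are numbers $\alpha_i>0$ with
\[
  \alpha_iQ_i\be\le\br_i\le\beta'\alpha_iQ_i\be,\quad l<i\le j .
\]
Together with \eqref{ineq:Qmono}, this yields
\[
  \br_i\ge\alpha_iQ_{i-1}\be\ge\frac{\alpha_i}{\beta'\alpha_{i-1}}\,\br_{i-1},
  \quad l+2\le i\le j .
\]
Thus $\alpha_i/\alpha_{i-1}\le\beta'\mu_i$. The product of these quotients telescopes, so that
\[
  \frac{\alpha_j}{\alpha_{l+1}}\le\Big(\frac{\beta'}{\beta}\Big)^{j-l-1}\frac{\Pi_j}{\Pi_{l+1}} .
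\]
The second condition in \eqref{cond:Q} gives
$\br_j\le\beta'C_1\alpha_jQ_{l+1}\be\le\beta'C_1(\alpha_j/\alpha_{l+1})\br_{l+1}$. Therefore
\begin{equation}\label{ineq:Ej}
  E_j\le\beta'C_1(\beta'/\beta)^{j-l-1}E_{l+1}.
\end{equation}
By the third condition, $\br_{l+1}\ge C_2^{-1}\|\br_{l+1}\|\br_0$, while
$\br_l\le\|\br_l\|\br_0$ by \eqref{eq:norm}.
Hence $\mu_{l+1}\ge\|\br_{l+1}\|/(C_2\|\br_l\|)$, which means that $E_{l+1}\le C_2E_l/\beta$.
Inserting this in \eqref{ineq:Ej} proves \eqref{ineq:telescope}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:rate}
Assume \textup{(A)} and \textup{(P)}, and let $m\ge1$ be arbitrary.
Put $\kappa:=\exp d_H(\br_0,\bphi)$. Let $p$ be the least positive integer with
\[
  2\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^{p-1}\log\Gamma\le\log\beta,
\]
and set
\begin{equation}\label{cons:T}
  T:=p\ell+1+\big\lceil\log_2(\Gamma^{p+1}\kappa)\big\rceil .
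\end{equation}
Then every cycle of Algorithm \ref{alg:MAA} ends, at a checkpoint or at $\bx^*$, after at most
$T$ evaluations of $\bg$, and
\begin{equation}\label{ineq:mainres}
  \|\ff(\by_j)\|\le2^T\sqrt R\,(\beta/2)^j,\quad j\ge0 .
\end{equation}
If \textup{(E)} also holds, then with $q$ from \eqref{eq:q},
\begin{equation}\label{ineq:mainerr}
  \|\bx^*-\bx_k\|\le(2^TC_\sigma)^{1/\sigma}q^{\lfloor k/T\rfloor},\quad k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Every $B\in\mathcal Q(\bx_0,\ell)$ satisfies $\bphi\bchi^\top\le B\le\Gamma\bphi\bchi^\top$.
Hence $d_H(B\bh,\bphi)\le\log\Gamma$ for nonzero $\bh\ge\zero$, and $\diam B\le2\log\Gamma$.
By Lemma \ref{lem:birkhoff}, $B$ contracts $d_H$ by the factor $(\Gamma-1)/(\Gamma+1)$.
Put $L=p\ell$. A matrix $Q\in\mathcal Q(\bx_0,L)$ is a product of $p$ such matrices, so
\[
  \diam Q\le\log\beta,\qquad
  (\bphi\bchi^\top)^p\le Q\le\Gamma^p(\bphi\bchi^\top)^p,\qquad
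  d_H(Q\bh,\bphi)\le\log\Gamma .
\]
Thus \eqref{cond:Q} holds at every checkpoint with $\beta'=\beta$, $C_1=\Gamma^p$ and
$C_2=\Gamma\kappa$.

Suppose that cycle $j$ reaches the index $k=k_{j-1}+T$ and that $\ff_k\ne\zero$.
Let $l<j$ be the largest index with $s_l\le L$. It exists because $s_0=0$.
By \eqref{eq:E}, $E_l\le2^L$. Since $T>L$, Lemma \ref{lem:telescope} gives
\[
  \|\ff_k\|\le\Gamma^{p+1}\kappa\,2^L\beta\mu\,\Pi_{j-1}\le2^T\beta\mu\,\Pi_{j-1}.
\]
So the algorithm proceeds to Step 4 and the cycle ends. This proves $s_j\le T$, and
\eqref{ineq:mainres} follows from \eqref{ineq:res}.
Finally, let $j=\lfloor k/T\rfloor$. Either $\bx_k=\bx^*$, or $k_j\le k$ and
$\by_j\le\bx_k\le\bx^*$. Hence \eqref{ineq:err} implies \eqref{ineq:mainerr}.
\end{proof}

\begin{remark}\label{rem:cost}
For fixed $\beta$ and $0<\varepsilon<1$, a residual $\|\ff\|\le\varepsilon$ is reached within
$O\big(T(T+\log(R/\varepsilon))\big)$ evaluations. The number $T$ involves neither $n$, nor
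$1-\rho(M)$, nor a modulus of continuity of $\bg'$. The bound \eqref{ineq:mainres} allows $\ff$
to vanish to any order at $\bx^*$.
\end{remark}

\begin{remark}
For $n=1$ the inequality in Step 3 never holds, and Algorithm \ref{alg:MAA} with $m=1$ is the
secant method. Its convergence factor at a root of multiplicity $1+\sigma$ solves
$q^\sigma(1+q)=1$; see \cite{Diez}. This is the limit of \eqref{eq:q} as $\beta\to1$.
In any dimension, the guaranteed factor per cycle can therefore be brought arbitrarily close to
that of one scalar secant step, which is $(\sqrt5-1)/2$ at a double root.
\end{remark}

\begin{remark}
Step 3 cannot simply be omitted. Let $m=1$, $\bx_0=\zero$, $0<\theta<1$ and
\[
  \bg(\bx)=\frac\theta4\begin{bmatrix}1&3\\3&1\end{bmatrix}\bx+\begin{bmatrix}1\\3\end{bmatrix},
\]
so that (P) holds with $\ell=1$ and $\Gamma=3$. Without Step 3 we have
$\br_{j+1}=M(\br_j-\mu_j\br_{j-1})/(1-\mu_j)$. From $j=2$ on, the residuals are alternately
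multiples of $(1,3)^\top$ and $(3,1)^\top$. For $j\ge3$, the ratios
$z_j=\be^\top\br_j/\be^\top\br_{j-1}\in(0,1)$ satisfy $\mu_j=z_j/3$ and $z_{j+1}=2\theta/(3-z_j)$.
They converge to $(3-\sqrt{9-8\theta})/2$, which tends to one as $\theta\to1$.
\end{remark}

For the eventual rate, a mixing assumption at the solution is enough. If $M$ is primitive, let
$\ell_*$ be the least positive integer with $M^{\ell_*}>0$ and $\diam M^{\ell_*}<\log\beta$.
It exists by Lemma \ref{lem:birkhoff}. This mixing time does not change when $M$ is multiplied by
a positive number.

\begin{theorem}\label{th:primitive}
Assume \textup{(A)}, and let $M$ be primitive with Perron vector $\bphi_*$. Put
\[
  \kappa_*:=\exp d_H(\br_0,\bphi_*),\qquad T_*:=\ell_*+2+\lceil\log_2\kappa_*\rceil .
\]
Then Algorithm \ref{alg:MAA} either stops at $\bx^*$ or generates infinitely many checkpoints.
In the latter case, for all sufficiently large $j$,
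\[
  s_j\le T_*\quad\text{and}\quad\|\ff(\by_j)\|\le2^{T_*}\sqrt R\,(\beta/2)^j .
\]
If \textup{(E)} also holds, then $\limsup_{k\to\infty}\|\bx^*-\bx_k\|^{1/k}\le q^{1/T_*}$.
\end{theorem}

\begin{proof}
Assume that the algorithm does not stop, and put $L=\ell_*$. Choose $\eta>1$ so close to one that
$\beta':=\eta^2\exp(\diam M^L)<\beta$. Since $\bx_k\to\bx^*$, for all large $k$ every
$Q\in\mathcal Q(\bx_k,L)$ satisfies $Q\le M^L\le\eta Q$, and hence
$d_H(Q\bh,M^L\bh)\le\log\eta$. Also $d_H(M^L\bh,\bphi_*)\le\diam M^L$.
As $\beta'<2$, these matrices satisfy \eqref{cond:Q} with $C_1=2$ and $C_2=2\kappa_*$.

If cycle $j$ never ended, then \eqref{eq:residual} would give $d_H(\ff_k,\br_0)\le\log C_2$ for
large $k$. Thus $\mu\ge\|\ff_k\|/(C_2\|\br_{j-1}\|)$, and the inequality in Step 3 would
eventually fail. So there are infinitely many checkpoints.

Fix $l_0$ such that \eqref{cond:Q} holds at $\by_{l_0}$, and hence at all later checkpoints.
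Suppose that a cycle $j>l_0$ reaches the index $k_{j-1}+T_*$.
If some $l$ with $l_0<l<j$ has $s_l\le L$, apply Lemma \ref{lem:telescope} with the largest such
$l$. The factor in front of $\beta\mu\,\Pi_{j-1}$ in \eqref{ineq:telescope} is at most
$4\kappa_*2^L\le2^{T_*}$. Otherwise apply the lemma with $l=l_0$. The factor is then
$4\kappa_*(\beta'/\beta)^{j-l_0}E_{l_0}$, which is below $2^{T_*}$ for large $j$.
In both cases the cycle ends. The remaining assertions follow from Lemma \ref{lem:product} and
the monotonicity of the iterates.
\end{proof}

\begin{corollary}\label{cor:poly}
Let the components of $\bg$ be polynomials with nonnegative coefficients. Assume \textup{(A)}
with $\bx_0\ge\zero$, and let $M$ be primitive. Then, whether or not $\ff'(\bx^*)$ is singular,
\[
  \limsup_{k\to\infty}\|\bx^*-\bx_k\|^{1/k}
  \le\Big(\frac{\sqrt{1+4\beta}-1}{2}\Big)^{1/T_*}<1 .
\]
\end{corollary}

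\begin{proof}
We verify (E) with $\sigma=1$. Let $\bchi_*>\zero$ be a left Perron vector of $M$, let $D$ be the
degree of $\bg$, and let $\bx=\bx^*-\bd$ be a subsolution. Taylor's formula gives
\[
  \bchi_*^\top\ff(\bx)=(1-\rho(M))\bchi_*^\top\bd
  +\int_0^1(1-t)\,\bchi_*^\top\bg''(\bx^*-t\bd)[\bd,\bd]\dif t ,
\]
and both terms are nonnegative by Lemma \ref{lem:rho}.
If $D=1$, the choice $\bx=\bx_0$ shows that $\rho(M)<1$, and (E) follows because $\|\bd\|\le R$.

Let $D\ge2$. From $\bx^*-t\bd\ge(1-t)\bx^*$ we get $\bg'(\bx^*-t\bd)\ge(1-t)^{D-1}M$. Hence
$\bd\ge\bg(\bx^*)-\bg(\bx)\ge M\bd/D$. Iterating,
$\bd\ge(M/D)^{\ell_*}\bd\ge\delta\|\bd\|\bx^*$ with $\delta>0$ independent of $\bx$.
The second derivatives at $\bx^*-t\bd$ are at least $(1-t)^{D-2}$ times those at $\bx^*$.
So the integral is at least $D^{-1}\delta^2\|\bd\|^2\bchi_*^\top\bg''(\bx^*)[\bx^*,\bx^*]$.
The last factor is positive because $\bx^*>\zero$ and $D\ge2$. This proves (E).
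\end{proof}

\subsection{A lower bound}

By a span method we mean any rule that produces
$\bx_{k+1}\in\bx_0+\operatorname{span}\{\ff(\bx_0),\ldots,\ff(\bx_k)\}$.
Algorithm \ref{alg:MAA} is one. So is Anderson acceleration with any depth, norm, damping or
restarting strategy.

\begin{proposition}\label{prop:lower}
For all integers $\ell,k\ge1$ there is an affine map that satisfies \textup{(A)} and \textup{(P)}
with this $\ell$, with $\Gamma=\kappa=2$ and with $R\le4\ell$, on which every span method has
\[
  \|\ff(\bx_i)\|\ge\tfrac14(k+3)^{-1-2k/\ell},\quad 0\le i\le k .
\]
\end{proposition}

\begin{proof}
Let $n=k+2$ and $\theta=(n+1)^{-1/\ell}$. Let $Z$ be the cyclic shift of $\RS^n$ and $\be_1$ the
first coordinate vector. Take $\bx_0=\zero$ and $\bg(\bx)=M\bx+\bb$ with
\[
  M=\theta\Big(\theta Z+\frac{1-\theta}{n}\,\be\be^\top\Big),\qquad\bb=\be+\be_1 .
\]
Then $M^\ell=\theta^\ell(Z^\ell+\be\be^\top)/(n+1)$, so (P) holds with $\bphi=\be$ and
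$\Gamma=\kappa=2$. Since $M\be=\theta\be$ and $\theta\le\exp(-1/\ell)$, condition (A) holds and
$R\le2/(1-\theta)\le4\ell$.

By induction, $\ff(\bx_i)=\sum_{t=0}^ka_tM^t\bb$ for $i\le k$, with coefficients that sum to one.
Up to a multiple of $\be$, this vector equals $\sum_ta_t\theta^{2t}Z^t\be_1$.
The latter has a zero entry and an entry of modulus at least $\theta^{2k}/(k+1)$.
Hence $\|\ff(\bx_i)\|_\infty\ge\theta^{2k}/(2(k+1))$, and the claim follows from $\br_0\le2\be$.
\end{proof}

\begin{remark}
Fix $\ell$ and $\beta$, and consider all problems with $\Gamma=\kappa=2$ and $R\le4\ell$.
As $\varepsilon\to0$, Theorem \ref{th:rate} gives a residual $\varepsilon$ within
$O(\ell\log(1/\varepsilon))$ evaluations. By Proposition \ref{prop:lower}, every span method needs
at least $(\frac12-o(1))\,\ell\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations on some
problem of this class.
\end{remark}

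\section{Applications}
\label{sec:app}

We now consider families of problems. We write $X\lesssim Y$ if $X\le CY$ entrywise with one
constant $C$ for the whole family, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.
The number $\beta$ is fixed, and no constant depends on the depth $m$. By \eqref{eq:secant}, the
nonlinear remainder
\[
  \bn(\bd):=M\bd-\bg(\bx^*)+\bg(\bx^*-\bd)=\int_0^1\big[M-\bg'(\bx^*-t\bd)\big]\bd\dif t
\]
is nonnegative whenever $\bx^*-\bd$ lies in the order interval of condition (A).
Both applications use the following lemma.

\begin{lemma}\label{lem:family}
Consider a family of problems satisfying \textup{(A)} with a point $\hat\bx$ in place of $\bx_0$.
Suppose that, for a fixed $\ell$, each problem has positive vectors $\bphi,\bchi$ such that
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item $\bg'(\hat\bx)^\ell\asymp M^\ell\asymp\bphi\bchi^\top$;
\item $\bchi^\top\bphi\lesssim1$ and
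$\bchi^\top(\bx^*-\hat\bx)\lesssim1\lesssim\bchi^\top\ff(\hat\bx)$;
\item $\bchi^\top\bn(\bd)\gtrsim(\bchi^\top\bd)^2$ for $\zero\le\bd\le\bx^*-\hat\bx$.
\end{enumerate}
Then there is one $\theta\in(0,1)$ for the whole family such that Algorithm \ref{alg:MAA},
started at $\bx_0=\bg^\ell(\hat\bx)$, satisfies $\zero\le\bx^*-\bx_k\lesssim\theta^k\bphi$ for all
$k\ge0$.
\end{lemma}

\begin{proof}
Since $\ff(\hat\bx)\le\bx^*-\hat\bx$, we have $\bchi^\top\ff(\hat\bx)\asymp1$.
By \eqref{eq:residual} and (i), $\br_0\asymp\bphi$.
Also $\bx^*-\bx_0\le M^\ell(\bx^*-\hat\bx)\lesssim\bphi$.
Thus (A) and (P) hold at $\bx_0$, after multiplying $\bchi$ by a constant, and
$\Gamma,\kappa,R\lesssim1$.

By (i), the right and left Perron vectors of $M$ can be scaled so that $\bphi_*\asymp\bphi$ and
$\bchi_*\asymp\bchi$. By Lemma \ref{lem:rho}, $\rho(M)\le1$.
For a subsolution $\bx=\bx^*-\bd\ge\bx_0$ we have $\ff(\bx)=(I-M)\bd+\bn(\bd)$.
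Multiplying by $\bchi_*^\top$ and using (iii), we find
$(\bchi^\top\bd)^2\lesssim\bchi^\top\ff(\bx)\lesssim\|\ff(\bx)\|$.
The same identity gives $\bd\le\ff(\bx)+M\bd$. As $M^i\bphi_*\le\bphi_*$, it follows that
\[
  \bd\le\sum_{i<\ell}M^i\ff(\bx)+M^\ell\bd
  \lesssim\big(\|\ff(\bx)\|+\|\ff(\bx)\|^{1/2}\big)\bphi .
\]
Because $\|\ff(\bx)\|\le\|\bd\|\le R\lesssim1$, condition (E) holds with $\sigma=1$ and
$C_\sigma\lesssim1$. Now apply \eqref{ineq:mainerr}.
\end{proof}

For parameters with $\|M\|_\infty\le1/2$ no acceleration is needed, since
Theorem \ref{th:global} and \eqref{eq:secant} give
\begin{equation}\label{ineq:easy}
  \zero\le\bx^*-\bx_k\le\bx^*-\bg^k(\bx_0)\le M^k(\bx^*-\bx_0).
\end{equation}

\subsection{Nonsymmetric algebraic Riccati equation}

\subsubsection{Problem setting}

The transport NARE depends on parameters $a\in[0,1)$ and $c\in(0,1]$, on nodes
$\omega_i\in(0,1)$, and on weights $c_i>0$ with $\sum_ic_i=1$.
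Write $\bom=(\omega_i)$, $\bc=(c_i)$ and $a_\pm=1\pm a$.
Lu \cite{Lu} showed that its minimal nonnegative solution is determined by the minimal positive
solution $(\bu^*,\bv^*)$ of
\begin{equation}\label{eq:uv}
  \bu=\be+\bu\circ(P\bv),\qquad\bv=\be+\bv\circ(\widetilde P\bu),
\end{equation}
where
\[
  P_{ij}=\frac{c\,a_+a_-}{2}\,\frac{c_j\omega_i}{a_+\omega_i+a_-\omega_j},\qquad
  \widetilde P_{ij}=\frac{c\,a_+a_-}{2}\,\frac{c_j\omega_i}{a_-\omega_i+a_+\omega_j},
\]
and that the fixed-point iteration for \eqref{eq:uv} increases from zero to $(\bu^*,\bv^*)$.
The singular case is $(a,c)=(0,1)$.

We accelerate the nonlinear block Gauss--Seidel map of Bai, Gao and Lu \cite{BaiGL},
\begin{equation}\label{eq:NBGS}
  \bg(\bv)=\big(\be-\widetilde P\,U(\bv)\big)^{-1},\qquad U(\bv)=(\be-P\bv)^{-1}.
\end{equation}
Like the right-hand side of \eqref{eq:uv}, it costs two matrix-vector products.
Our only assumption on the quadrature is
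\begin{equation}\label{cond:quad}
  \sum_{j=1}^nc_j\omega_j^{-1/2}\le2 .
\end{equation}
It holds for all Gauss--Legendre rules on $[0,1]$ and their composite versions, including those
used in \cite{LingXL}. Indeed, such rules underestimate the integral of $(t+\varepsilon)^{-1/2}$,
whose derivatives of even order are positive, and we may let $\varepsilon\to0$.

\subsubsection{Uniform convergence}

\begin{theorem}\label{th:NARE}
There are constants $C$ and $\theta\in(0,1)$, depending only on $\beta$, with the following
property. For every $n$, every quadrature satisfying \eqref{cond:quad}, every $a\in[0,1)$,
every $c\in(0,1]$ and every depth, the iterates $\bv_k$ of Algorithm \ref{alg:MAA} for
\eqref{eq:NBGS}, started at $\bv_0=\bg^2(\zero)$, increase to $\bv^*$ and satisfy
\[
  \|\bv^*-\bv_k\|_\infty+\|\bu^*-U(\bv_k)\|_\infty\le C\theta^k,\quad k\ge0 .
\]
\end{theorem}

\begin{proof}
On $[\zero,\bv^*]$ we have $\be\le U(\bv)\le\bu^*$, $\be\le\bg(\bv)\le\bv^*$ and
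\begin{equation}\label{eq:NBGSjac}
  \bg'(\bv)=\diag\big(\bg(\bv)\big)^2\,\widetilde P\,\diag\big(U(\bv)\big)^2\,P>0 .
\end{equation}
A fixed point $\bv$ gives the solution $(U(\bv),\bv)$ of \eqref{eq:uv}.
Hence (A) holds at $\zero$, and by \eqref{eq:residual} also at $\bv_0$.
The arithmetic-geometric mean inequality in the denominators and \eqref{cond:quad} show that the
row sums of $P$ and $\widetilde P$ are at most $\frac c2\sqrt{1-a^2}$.
Since $\bu^*-U(\bv)=\bu^*\circ U(\bv)\circ P(\bv^*-\bv)$, it suffices to bound $\bu^*$ uniformly
and to prove the estimate for $\bv_k$.

Suppose first that $c\sqrt{1-a^2}\le3/8$. The row sums are then at most $3/16$, so the
fixed-point iteration for \eqref{eq:uv} stays below $\frac43\be$. Thus
$\bu^*,\bv^*\le\frac43\be$ and $\|M\|_\infty\le1/9$, and \eqref{ineq:easy} applies.

From now on let $c\sqrt{1-a^2}>3/8$, so that $c\asymp a_+\asymp a_-\asymp1$.
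By \eqref{cond:quad} and Jensen's inequality, $\bc^\top\bom\ge1/4$.
To bound the solution, put $X=\frac12ca_-\bc^\top\bv$ and $Y=\frac12ca_+\bc^\top\bu$.
Let $\bu,\bv\ge\zero$ satisfy \eqref{eq:uv} with $\le$ in place of $=$.
Multiply the two inequalities by $\frac12ca_+\bc^\top$ and $\frac12ca_-\bc^\top$, respectively,
and add. This gives
\[
  X+Y\le c+\frac{c^2a_+a_-}{4}\sum_{i,j}c_ic_ju_iv_j
  \frac{a_+\omega_i+a_-\omega_j}{a_+\omega_i+a_-\omega_j}=c+XY ,
\]
that is, $(1-X)(1-Y)\ge1-c$. The inequalities hold along the polygonal path through the
fixed-point iterates for \eqref{eq:uv}, which starts at $X=Y=0$.
If $c<1$, neither $X$ nor $Y$ can reach one on this path.
Each iterate depends continuously on $c$, so $X,Y\le1$ at all iterates for $c=1$ as well.
The same then holds at $(\bu^*,\bv^*)$. Consequently,
\[
  \frac1{u_i^*}=1-(P\bv^*)_i\ge X-(P\bv^*)_i
  =\frac{ca_-}{2}\sum_jc_jv_j^*\frac{a_-\omega_j}{a_+\omega_i+a_-\omega_j}
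  \ge\frac{ca_-^2}{16},
\]
and likewise $1/v_i^*\ge ca_+^2/16$. Thus $\bu^*\asymp\bv^*\asymp\be$.

We apply Lemma \ref{lem:family} with $\hat\bx=\zero$, $\ell=2$, $\bphi=\bom$ and $\bchi=\bc$.
Let $W_{ij}=c_j\omega_i/(\omega_i+\omega_j)$. Then $P\asymp\widetilde P\asymp W$, and
$\bg'(\bv)\asymp W^2$ on $[\zero,\bv^*]$. Using \eqref{cond:quad}, we have
\[
  \tfrac12\bom\bc^\top\le W\le\be\bc^\top,\qquad
  W\be\le\bom^{1/2},\qquad W\bom^{1/2}\le2\bom,\qquad W\bom\le\bom .
\]
Hence $2^{-10}\bom\bc^\top\le W^4\le2\bom\bc^\top$, which gives (i).
Condition (ii) follows from $\be\le\ff(\zero)\le\bv^*\lesssim\be$.
Finally, $U(\bv^*)^2-U(\bv^*-t\bd)^2\ge2tP\bd$, so \eqref{eq:NBGSjac} yields
$M-\bg'(\bv^*-t\bd)\ge2t\widetilde P\diag(P\bd)P$. Therefore
\[
  \bn(\bd)\ge\widetilde P(P\bd)^2\gtrsim(\bc^\top\bd)^2(\bc^\top\bom^2)\,\bom .
\]
Since $\bc^\top\bom^2\ge(\bc^\top\bom)^2\ge1/16$, this proves (iii).
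\end{proof}

\begin{remark}
At depth one, an error $\varepsilon\le1/2$ therefore costs $O(n^2\log(1/\varepsilon))$ operations,
with one constant for all parameters. Fast solvers that exploit the displacement structure of this
particular equation are known \cite{BiniIP}. Theorem \ref{th:NARE} concerns a method that sees the
equation only through the values of \eqref{eq:NBGS}.
\end{remark}

\subsection{Convection-diffusion-reaction equation}

\subsubsection{Problem setting}

The second equation in \cite{LingXL} is
\[
  -\Delta u+w_1u_x+w_2u_y=\lambda|u|^\nu u+\psi
\]
on the unit square, with zero boundary values, $w_1,w_2,\lambda>0$ and $\nu\in(0,1]$.
We use the same central difference scheme. With $h=1/(N+1)$ and $n=N^2$, let
\[
  K=I\otimes K_1+K_2\otimes I,\qquad
  K_i=\tridiag\big(-1-\tfrac12w_ih,\ 2,\ -1+\tfrac12w_ih\big),\qquad G=h^2K^{-1}.
\]
We assume that
\begin{equation}\label{cond:CDR}
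  h\max\{w_1,w_2\}\le1,\qquad\psi_-\be\le\bpsi\le\psi_+\be
\end{equation}
for constants $0<\psi_-\le\psi_+$. Then $K$ is an irreducible nonsingular M-matrix, so $G>0$.
The nonnegative discrete solutions are the fixed points of
\begin{equation}\label{eq:gCDR}
  \bg(\bu)=G(\lambda\bu^{1+\nu}+\bpsi),\quad\bu\ge\zero .
\end{equation}
If there is one, then $\bg^k(\zero)$ increases to a minimal one, $\bu^*$.
The positivity of the source excludes the sign-changing test solution of \cite{LingXL}.
On the other hand, we place no smallness condition on $\lambda$ and need no starting point
near $\bu^*$.

\subsubsection{Uniform convergence}

\begin{theorem}\label{th:CDR}
There are constants $C$ and $\theta\in(0,1)$, depending only on $\beta$, $\nu$, $w_1$, $w_2$ and
$\psi_\pm$, with the following property. Let \eqref{cond:CDR} hold, and let $\lambda>0$ be any
value for which \eqref{eq:gCDR} has a fixed point. For every depth, the iterates $\bu_k$ of
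Algorithm \ref{alg:MAA}, started at $\bu_0=\bg^5(\zero)$, increase to $\bu^*$ and satisfy
\[
  \|\bu^*-\bu_k\|_\infty\le C\theta^k,\quad k\ge0 .
\]
\end{theorem}

\begin{proof}
Write $\langle\bx,\by\rangle=h^2\bx^\top\by$ and $|\bx|_t=(h^2\sum_i|x_i|^t)^{1/t}$.
These norms increase with $t$, because $h^2n\le1$.

\emph{Estimates for $G$.}
Let $S_i$ be the diagonal matrix with entries $\big((2+w_ih)/(2-w_ih)\big)^{r/2}$, $1\le r\le N$.
They lie in $[1,\exp w_i]$, so $S=S_2\otimes S_1\asymp I$.
The matrix $H=h^{-2}S^{-1}KS$ is symmetric, with nonpositive off-diagonal entries, and
$G=SH^{-1}S^{-1}$. The grid functions $\bphi_{rs}=2\sin(r\pi x)\sin(s\pi y)$, $1\le r,s\le N$,
are orthonormal eigenvectors of $H$, with eigenvalues
\[
  \Lambda_{rs}=h^{-2}\big(4-2b_1\cos(r\pi h)-2b_2\cos(s\pi h)\big),\qquad
  b_i=\sqrt{1-w_i^2h^2/4}\ge\sqrt3/2 .
\]
Put $\bphi=\bphi_{11}$. Elementary estimates for the sine give
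\[
  \Lambda_{rs}\asymp r^2+s^2,\qquad
  \Lambda_{rs}-\Lambda_{11}\ge r^2+s^2-2,\qquad
  -rs\,\bphi\le\bphi_{rs}\le rs\,\bphi .
\]
We claim that
\begin{equation}\label{ineq:G}
  G^4\lesssim h^2\bphi\bphi^\top\lesssim G,\qquad\|G\bz\|_\infty\lesssim|\bz|_{3/2}.
\end{equation}
The first two inequalities are discrete forms of ground state bounds in the spirit of
\cite{DaviesS}. The first follows from the eigenvector expansion of $H^{-4}$, since
$\sum r^2s^2(r^2+s^2)^{-4}<\infty$. For the second, $\exp(-tH)\ge0$ for all $t\ge0$, and for
$t\ge2$,
\[
  \exp(-tH)\ge e^{-t\Lambda_{11}}
  \Big(1-\sum_{(r,s)\ne(1,1)}r^2s^2e^{-2(r^2+s^2-2)}\Big)h^2\bphi\bphi^\top
  \ge\tfrac12e^{-t\Lambda_{11}}h^2\bphi\bphi^\top .
\]
Integration over $t$ gives $H^{-1}\gtrsim h^2\bphi\bphi^\top$.
For the third, $\|\bphi_{rs}\|_\infty\le2$, Parseval's identity and the Riesz--Thorin theorem give
$(\sum|\langle\bz,\bphi_{rs}\rangle|^3)^{1/3}\lesssim|\bz|_{3/2}$.
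It remains to apply H\"older's inequality to the expansion of $H^{-1}\bz$, using
$\sum\Lambda_{rs}^{-3/2}\lesssim1$.

\emph{A bound for the solution.}
Let $\hat\bu=\bg(\zero)=G\bpsi$. Since $\frac12\le\langle\bphi,\be\rangle\le1$,
\eqref{ineq:G} gives $\bphi\lesssim\hat\bu\lesssim\be$. Condition (A) holds at $\hat\bu$ and at
$\bu_0$. We have $M=GV>0$ with $V=(1+\nu)\lambda\diag((\bu^*)^\nu)$, so $\rho(M)\le1$ by
Lemma \ref{lem:rho}. On the other hand, \eqref{ineq:G} and $\bu^*\gtrsim\bphi$ give
$\rho(M)\gtrsim\lambda|\bphi|_{2+\nu}^{2+\nu}\ge\lambda$. Hence $\lambda\lesssim1$.

We now use the stability argument of Crandall and Rabinowitz \cite{CrandallR}.
The matrix $H^{-1}V$ is similar to $M$, so
$\langle\bz,V\bz\rangle\le\langle\bz,H\bz\rangle$ for all $\bz$.
For $\bz=S^{-1}\bu^*$, the fixed-point equation reads $H\bz=V\bz/(1+\nu)+S^{-1}\bpsi$. Therefore
\[
  \frac{\nu}{1+\nu}\langle\bz,H\bz\rangle\le\langle\bz,S^{-1}\bpsi\rangle
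  \lesssim|\bz|_2\lesssim\langle\bz,H\bz\rangle^{1/2}.
\]
It follows that $\lambda|\bu^*|_{2+\nu}^{2+\nu}\lesssim\langle\bz,V\bz\rangle\lesssim1$.
With $t=(2+\nu)/(1+\nu)\ge3/2$, we obtain
$|\lambda(\bu^*)^{1+\nu}|_t^t\lesssim\lambda^{t-1}\lesssim1$.
By \eqref{ineq:G}, $\bu^*\lesssim\be$. Then $\lambda(\bu^*)^{1+\nu}\lesssim\bpsi$, and so
$\bu^*\asymp\hat\bu$.

\emph{Conclusion.}
With $D=\diag(\hat\bu^\nu)\lesssim I$ we have $\bg'(\hat\bu)\asymp M\asymp\lambda GD$.
If $\lambda$ is below a suitable constant, then $\|M\|_\infty\le1/2$ and \eqref{ineq:easy} applies.
Otherwise $\lambda\asymp1$, and we apply Lemma \ref{lem:family} with $\hat\bx=\hat\bu$, $\ell=4$
and $\bchi=h^2D\bphi$. Here $\bchi^\top\bphi\asymp1$ and $GD\gtrsim\bphi\bchi^\top$, so
\[
  \bphi\bchi^\top\asymp(\bphi\bchi^\top)^4\lesssim(GD)^4\lesssim G^4D\lesssim\bphi\bchi^\top .
\]
This is (i). Condition (ii) follows from $\bu^*\lesssim\be$ and
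$\ff(\hat\bu)=\lambda GD\hat\bu\gtrsim\bphi$.
Since $\nu\le1$, the second derivative of $u\mapsto u^{1+\nu}$ is bounded below by a positive
constant on $(0,\|\bu^*\|_\infty]$. By the Cauchy--Schwarz inequality,
\[
  \bn(\bd)\gtrsim G\bd^2\gtrsim\langle\bphi,\bd^2\rangle\bphi
  \gtrsim\langle\bphi,\bd\rangle^2\bphi\gtrsim(\bchi^\top\bd)^2\bphi ,
\]
which gives (iii). As $\bphi\le2\be$, the theorem follows.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For maps with a nonnegative, nondecreasing Jacobian, two sign constraints make Anderson
extrapolation converge globally to the minimal solution. Under a mixing condition, and with
fixed-point steps inserted automatically, the cost per digit is governed by the mixing time of
the Jacobian instead of the distance of its spectral radius from one. For the transport Riccati
equation, and for the convection-diffusion-reaction equation with a positive source, this gives
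geometric error bounds that are uniform in the discretization and include the singular case.

The results concern Algorithm \ref{alg:MAA} in exact arithmetic. They do not establish a rate for
the unmodified method in the experiments of \cite{LingXL}. The constants in Section \ref{sec:app}
come from coarse estimates, and we report no computations. The effect of rounding errors on the
ratio test, and the treatment of several weakly coupled critical components, remain to be studied.

\begin{thebibliography}{99}

\bibitem{Anderson}
{\sc D.~G. Anderson}, {\em Iterative procedures for nonlinear integral equations},
J. ACM, 12 (1965), pp.~547--560.

\bibitem{BaiGL}
{\sc Z.~Bai, Y.~Gao, and L.~Lu}, {\em Fast iterative schemes for nonsymmetric algebraic Riccati
equations arising from transport theory}, SIAM J. Sci. Comput., 30 (2008), pp.~804--818.

\bibitem{BanerjeeSP}
{\sc A.~S. Banerjee, P.~Suryanarayana, and J.~E. Pask}, {\em Periodic Pulay method for robust and
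efficient convergence acceleration of self-consistent field iterations},
Chem. Phys. Lett., 647 (2016), pp.~31--35.

\bibitem{BianL}
{\sc W.~Bian and Z.~Li}, {\em A nonmonotone globalization framework for Anderson acceleration for
contractive and nonexpansive fixed point problems}, arXiv:2609.28950, 2026.

\bibitem{BiniIP}
{\sc D.~A. Bini, B.~Iannazzo, and F.~Poloni}, {\em A fast Newton's method for a nonsymmetric
algebraic Riccati equation}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~276--290.

\bibitem{Birkhoff}
{\sc G.~Birkhoff}, {\em Extensions of Jentzsch's theorem},
Trans. Amer. Math. Soc., 85 (1957), pp.~219--227.

\bibitem{ChenK}
{\sc X.~Chen and C.~T. Kelley}, {\em Convergence of the EDIIS algorithm for nonlinear equations},
SIAM J. Sci. Comput., 41 (2019), pp.~A365--A379.

\bibitem{CrandallR}
{\sc M.~G. Crandall and P.~H. Rabinowitz}, {\em Some continuation and variational methods for
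positive solutions of nonlinear elliptic eigenvalue problems},
Arch. Rational Mech. Anal., 58 (1975), pp.~207--218.

\bibitem{DallasP}
{\sc M.~Dallas and S.~Pollock}, {\em Newton-Anderson at singular points}, arXiv:2207.12334, 2022.

\bibitem{DaviesS}
{\sc E.~B. Davies and B.~Simon}, {\em Ultracontractivity and the heat kernel for Schr\"odinger
operators and Dirichlet Laplacians}, J. Funct. Anal., 59 (1984), pp.~335--395.

\bibitem{Diez}
{\sc P.~D\'{\i}ez}, {\em A note on the convergence of the secant method for simple and multiple
roots}, Appl. Math. Lett., 16 (2003), pp.~1211--1215.

\bibitem{EsparzaKL}
{\sc J.~Esparza, S.~Kiefer, and M.~Luttenberger}, {\em Computing the least fixed point of positive
polynomial systems}, SIAM J. Comput., 39 (2010), pp.~2282--2335.

\bibitem{EtessamiY}
{\sc K.~Etessami and M.~Yannakakis}, {\em Recursive Markov chains, stochastic grammars, and
monotone systems of nonlinear equations}, J. ACM, 56 (2009), Article 1.

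\bibitem{EvansPRX}
{\sc C.~Evans, S.~Pollock, L.~G. Rebholz, and M.~Xiao}, {\em A proof that Anderson acceleration
improves the convergence rate in linearly converging fixed-point methods (but not in those
converging quadratically)}, SIAM J. Numer. Anal., 58 (2020), pp.~788--810.

\bibitem{GemignaniM}
{\sc L.~Gemignani and B.~Meini}, {\em Relaxed fixed point iterations for matrix equations arising
in Markov chain modeling}, Numer. Algorithms, 94 (2023), pp.~149--173.

\bibitem{GuoLaub}
{\sc C.-H. Guo and A.~J. Laub}, {\em On the iterative solution of a class of nonsymmetric
algebraic Riccati equations}, SIAM J. Matrix Anal. Appl., 22 (2000), pp.~376--391.

\bibitem{JuangL}
{\sc J.~Juang and W.-W. Lin}, {\em Nonsymmetric algebraic Riccati equations and Hamiltonian-like
matrices}, SIAM J. Matrix Anal. Appl., 20 (1998), pp.~228--243.

\bibitem{LingXL}
{\sc Y.~Ling, Z.~Xiong, and J.~Liang}, {\em Convergence analysis of Anderson acceleration for
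nonlinear equations with H\"older continuous derivatives}, arXiv:2507.15322, 2025.

\bibitem{Lu}
{\sc L.-Z. Lu}, {\em Solution form and simple iteration of a nonsymmetric algebraic Riccati
equation arising in transport theory}, SIAM J. Matrix Anal. Appl., 26 (2005), pp.~679--685.

\bibitem{MacQueen}
{\sc J.~MacQueen}, {\em A modified dynamic programming method for Markovian decision problems},
J. Math. Anal. Appl., 14 (1966), pp.~38--43.

\bibitem{MeiniP}
{\sc B.~Meini and F.~Poloni}, {\em A Perron iteration for the solution of a quadratic vector
equation arising in Markovian binary trees}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~248--261.

\bibitem{PollockR}
{\sc S.~Pollock and L.~G. Rebholz}, {\em Anderson acceleration for contractive and noncontractive
operators}, IMA J. Numer. Anal., 41 (2021), pp.~2841--2872.

\bibitem{Poloni}
{\sc F.~Poloni}, {\em Quadratic vector equations}, Linear Algebra Appl., 438 (2013),
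pp.~1627--1644.

\bibitem{Porteus}
{\sc E.~L. Porteus}, {\em Bounds and transformations for discounted finite Markov decision chains},
Oper. Res., 23 (1975), pp.~761--784.

\bibitem{QuartzLS}
{\sc T.~Quartz, J.~Liu, and H.~De~Sterck}, {\em On the global convergence of Anderson
acceleration}, arXiv:2612.02735, 2026.

\bibitem{Radzik}
{\sc T.~Radzik}, {\em Newton's method for fractional combinatorial optimization}, in Proc. 33rd
IEEE Symposium on Foundations of Computer Science, 1992, pp.~659--669.

\bibitem{SchmidtL}
{\sc J.~W. Schmidt and H.~Leonhardt}, {\em Eingrenzung von L\"osungen mit Hilfe der Regula falsi},
Computing, 6 (1970), pp.~318--329.

\bibitem{TothK}
{\sc A.~Toth and C.~T. Kelley}, {\em Convergence analysis for Anderson acceleration},
SIAM J. Numer. Anal., 53 (2015), pp.~805--819.

\bibitem{WalkerN}
{\sc H.~F. Walker and P.~Ni}, {\em Anderson acceleration for fixed-point iterations},
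SIAM J. Numer. Anal., 49 (2011), pp.~1715--1735.

\bibitem{ZhangOB}
{\sc J.~Zhang, B.~O'Donoghue, and S.~Boyd}, {\em Globally convergent type-I Anderson acceleration
for nonsmooth fixed-point iterations}, SIAM J. Optim., 30 (2020), pp.~3170--3197.

\end{thebibliography}

\end{document}
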